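# Tight Quasi-Polynomial-Time Approximation of DNN Pipeline Planning on Metric GPU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous pipeline training requires a plan that partitions a DNN into stages, replicates the stages, maps them to $V$ identical GPUs and schedules the microbatches. The approximation ratio that Luo et al. proved for this problem grows without bound as link bandwidths diverge. We determine the best ratio achievable in quasi-polynomial time when GPUs may stay idle and inverse bandwidths obey the triangle inequality, as they do in every hierarchical cluster. A randomized quasi-polynomial-time algorithm approximates the per-iteration training time within $O(\log^4V/(\log\log V)^2)$, whatever the layer sizes, bandwidths and number of microbatches. Under the randomized Exponential Time Hypothesis, no quasi-polynomial-time algorithm achieves an asymptotically smaller ratio, even on hierarchical networks. The exponent 4 is already necessary with four network tiers. Without stage replication, the ratio $\log^2V/\log\log V$ is tight in the same sense. In randomized polynomial time we obtain $O(V^\varepsilon)$ for every fixed $\varepsilon>0$, and $O(\log^2V)$ for unreplicated pipelines on hierarchical networks.

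## I. Introduction

Large deep neural networks (DNNs) are trained on many GPUs at once. In pipeline parallelism, consecutive layers form stages, and microbatches stream through the stages concurrently [2], [3]. A heavy stage may be replicated over several GPUs, which then combine their gradients by AllReduce. Synchronous pipelines drain before every model update [2], [4], and their speed depends on how well the plan fits the network.

Luo et al. [1] formulated this planning problem for general inter-GPU connectivity. With $V$ GPUs and $M$ microbatches, their algorithm SPP has ratio $(2+\frac{4V-4}{M})(1+\Phi)$, where $\Phi$ is proportional to $1/b_{\min}-1/b_{\max}$. This is a strong bound when the links are nearly equal and $M$ is large. On heterogeneous networks, which motivate the problem, it is not bounded by any function of $V$. We ask how well one can plan independently of the bandwidth spread. There are three obstacles.

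*First*, a stage must be an interval of layers and must own its GPUs. Rounding a linear program puts several distant stages on one GPU, which is not a valid plan.

*Second*, a replicated stage communicates over many links in parallel. Taking GPUs from it slows its channels as well as its computation.

*Third*, the GPUs are identical, any layer may run anywhere, and the model is only a chain. A lower bound has to extract all of its constraints from sizes and bandwidths.

Call a network *metric* if inverse bandwidths satisfy the triangle inequality. We use the cost model of [1], allow GPUs to stay idle, and write

$$\kappa(V)=\log^2V/\log\log V .$$

Our contributions are as follows. All algorithms are randomized.

▷ On metric networks, we achieve ratio $O(\kappa(V)^2)$ in quasi-polynomial time, and $O(\kappa(V))$ when replication is disallowed. In polynomial time we achieve $O(V^\varepsilon)$ (Theorem 1). The main step repairs a plan that uses each GPU $K$ times, at a loss of $O(K^2)$.

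▷ For unreplicated pipelines on hierarchical networks of any depth and shape, we achieve $O(\log^2V)$ in polynomial time (Theorem 2).

▷ Under the randomized Exponential Time Hypothesis (ETH), we rule out ratios $o(\kappa(V)^2)$ with replication and $o(\kappa(V))$ without it, for quasi-polynomial-time algorithms on hierarchical networks. With replication and only four tiers, we still rule out $o(\log^4V/(\log\log V)^6)$ (Theorem 3).

## II. Background and Related Work

**Pipeline planners.** GPipe [2] runs all forward passes before the backward passes, and we use this schedule. PipeDream [3] and NEST [5] use dynamic programming over network levels, and DAPPLE [4] searches over placement policies. SPP [1] orders the GPUs by recursive minimum cuts and optimizes along that order. Benoit and Robert [6] proved NP-completeness of mapping a chain to a heterogeneous platform. We know of no published nontrivial guarantee for the problem of [1] that depends on $V$ alone.

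**Mapping and routing with congestion.** Bansal et al. [7] map bounded-depth tree workloads to networks, allowing arbitrary tasks to share a server. Li, Xu and Zhang [8] give a quasi-polynomial $O(\log n\log D)$-approximation for shortest paths with $D$ cost coordinates. Bamas, Li and Rohwedder [9] treat general dynamic programs and obtain polynomial-time trade-offs. These roundings descend from Garg, Konjevod and Ravi [10], and the technique for saving a $\log\log$ factor appears in [11], [12]. Our Lemma 2 is a version of these known tools, and Lemma 5 adapts the rounding of [10].

**Polylogarithmic hardness.** Recursive gap amplification on trees goes back to Halperin and Krauthgamer [13]. Carlson, Makarychev and Mosenzon [14] prove $\Omega(\log^2n/(\log\log n)^4)$ hardness for paths with vector costs, by making a load $K$ grow by $\Omega(\sqrt K)$ per level. We borrow this growth idea. We need a larger step, and a source problem in which choices are expressed by location alone. For the latter we use coloring, as Chekuri and Khanna [15] did for vector scheduling.

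## III. System Model

### A. DNN Model and Device Connectivity

The DNN is a chain of $L$ layers. Layer $l$ has parameter size $\alpha_l$ and *work* $p_l$, its forward plus backward time per microbatch. *Boundary* $l$, between layers $l$ and $l+1$, carries $d_l$ units of data per microbatch, counting both directions. We write $p(I)$ and $\alpha(I)$ for sums over an interval $I$, and $P=\sum_lp_l>0$.

There are $V$ identical GPUs with symmetric bandwidths $b_{u,v}$. Put $\delta(u,v)=1/b_{u,v}$ and $\delta(v,v)=0$. The network is *metric* if $\delta$ obeys the triangle inequality, that is, if a direct transfer is never slower than a store-and-forward relay.

The network is *hierarchical* if the GPUs are the leaves of a rooted tree and $\delta(u,v)=\rho(Q)$, where $Q$ is the lowest common ancestor of $u$ and $v$, and $\rho$ increases toward the root. Tree nodes are called *clusters*. There are *four tiers* if each GPU has at most four proper ancestors. Hierarchical networks are metric. They are exactly the networks with $b_{u,w}\ge\min\{b_{u,v},b_{v,w}\}$, which holds for widest-path bandwidths in any undirected physical topology.

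Some assumption on the network is necessary. Take $L=M=p_1=1$ and $\alpha_1=1/V$, with $\delta=1$ on the edges of a graph and $\delta=V$ elsewhere. Planning is then maximum clique up to a constant factor, which is NP-hard to approximate within $V^{1-\varepsilon}$ [16].

For nonempty collections of GPUs let $\Delta(F,F')=\max_{u\in F,v\in F'}\delta(u,v)$. In a metric network,

$$\Delta(F,F'')\le\Delta(F,F')+\Delta(F',F''),\qquad \Delta(F,F)\le2\Delta(F,F'). \tag{1}$$

### B. Synchronous Pipeline with Stage Replication

A *plan* partitions the layers into consecutive intervals $s_1,s_2,\dots$ and gives them disjoint nonempty GPU sets $F_1,F_2,\dots$, of sizes $k_i=|F_i|$. It is *unreplicated* if every $k_i=1$. Unlike [1], we do not require every GPU to be used. This can only lower the optimum with which we compare. Define

$$t_i=\frac{p(s_i)}{k_i},\qquad c_i=\frac{\bar d_i\,\Delta(F_i,F_{i+1})}{k_ik_{i+1}},\qquad a_i=\alpha(s_i)\,\Delta(F_i,F_i), \tag{2}$$

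where $\bar d_i$ is the data size of the boundary after $s_i$. As in [1], a microbatch occupies stage $i$ for time $t_i$ and the following channel for time $c_i$, each divided into a forward and a backward operation. The AllReduce of stage $i$ takes time $2(1-1/k_i)a_i$.

Each of the $M$ microbatches traverses the stages and channels forward and then backward. A stage or channel performs one operation at a time. An AllReduce starts after the last backward operation of its stage. The goal is a plan and schedule of minimum makespan. As in [1], memory limits are not modeled.

| Symbol | Meaning |
|---|---|
| $\Lambda=\sum_it_i+\sum_ic_i$ | round-trip time of one microbatch |
| $\mathcal C=\max\{\max_it_i,\max_ic_i\}$ | bottleneck time |
| $\mathcal W=\max\{\Lambda,M\mathcal C,\max_ia_i\}$ | cost of a plan |
| $\mathcal W^*$ | minimum cost (over unreplicated plans, in that variant) |

Every plan has $\mathcal C\ge P/V$, and a single GPU has cost $MP$. Hence $MP/V\le\mathcal W^*\le MP$. Running times below omit factors polynomial in the bit length of the input.

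## IV. Pipeline Planning Algorithms

We first dispose of scheduling, then construct the partition and mapping, and finally combine the parts.

### A. Execution Scheduler

**Lemma 1.** *Every schedule of a plan has makespan at least $\mathcal W$, and an explicit schedule has makespan at most $5\mathcal W$.*

*Proof.* One microbatch needs time $\Lambda$, the bottleneck is busy for time $M\mathcal C$, and AllReduce $i$ takes between $a_i$ and $2a_i$.

For the upper bound, launch forward passes at intervals of $\mathcal C$ and let them proceed without waiting. No operation is longer than $\mathcal C$, so there are no conflicts. When all have finished, launch the backward passes in the same way, and then run all AllReduce operations. The total is at most $\Lambda+2(M-1)\mathcal C+2\max_ia_i$. ∎

It therefore suffices to study $\mathcal W$.

### B. DNN Partition and Device Mapping

***1) Overbooked plans.*** In a *$K$-overbooked plan*, each $F_i$ is a list of $k_i$ GPUs, possibly with repetitions, and each GPU occurs at most $K$ times in all lists together. Costs are still given by (2). We find such a plan using the following tool, proved in Appendix A.

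**Lemma 2.** *Consider an acyclic digraph of size $n$ with a source, a sink and arc costs in $\mathbb R_{\ge0}^D$. Let $q\ge2$ and $h\ge1$ be integers, and let $B\in\{1,q\}$. There is an algorithm that does one of the following:*

- *It certifies that no source–sink path with at most $q^h$ arcs costs at most 1 in every coordinate.*
- *It samples a source–sink path whose expected cost is at most 1 in every coordinate. With probability at least $3/4$, no coordinate exceeds $B(h+1)\ln(4eD)$.*

*The running time is $n^{O(qh)}D^{O(1)}$ for $B=1$, and $n^{O(h)}D^{O(1)}$ for $B=q$.*

**Lemma 3.** *Let the network be metric, $q^h\ge2V+1$, and $K=\lceil B(h+1)\ln(4e(V+1))\rceil$. Given $T$, Lemma 2 applied to a graph of size $(LV)^{O(1)}$ either certifies $\mathcal W^*>T$, or yields with probability at least $1/2$ a $K$-overbooked plan of cost at most $20T$. In the unreplicated variant, all lists have length one.*

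*Proof.* Use one cost coordinate per GPU and one for latency. A *template* $(I,v,r,k)$ consists of a layer interval, a GPU, a radius $r\in\{\delta(v,u)\}_u$ and an integer $1\le k\le V$, such that $Mp(I)/k\le T$ and $\alpha(I)r\le T$. In the unreplicated variant we require $k=1$.

Represent each template by a chain of $k$ steps. Each step has one parallel arc for every $u$ with $\delta(v,u)\le r$, of cost 1 in coordinate $u$. Join the end of $(I,v,r,k)$ to the start of $(I',v',r',k')$ if $I'$ immediately follows $I$ and

$$\hat c:=d_{\max I}\,\frac{r+\delta(v,v')+r'}{kk'}\le\frac{5T}{M}.$$

This arc has latency cost $(\hat c+p(I')/k')/(5T)$. Join the source to each template containing layer 1, with latency cost $p(I)/(5Tk)$. Join each template containing layer $L$ to the sink at no cost.

Suppose a plan has cost at most $T$. Pick $v_i\in F_i$ and let $r_i=\max_{u\in F_i}\delta(v_i,u)$. Each $(s_i,v_i,r_i,k_i)$ is a template, and (1) gives $\hat c\le5c_i$ for consecutive templates. So the plan gives a path with at most $2V+1$ arcs and cost at most 1 in every coordinate.

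Conversely, a sampled path specifies stages and lists with $M\mathcal C\le5T$ and $a_i\le2T$. By Lemma 2 and Markov's inequality, with probability at least $1/2$ all GPU coordinates are at most $K$ and the latency coordinate is at most 4. Then $\Lambda\le20T$. ∎

***2) Repair.*** We now remove the overbooking. Stages with many replicas shrink, and stages with few replicas merge. The difficulty is to place the new cuts so that all channels remain fast.

**Lemma 4.** *On a metric network, a $K$-overbooked plan of cost $\mathcal W$ can be converted in polynomial time into a plan of cost at most $45K^2\mathcal W$. If all $k_i=1$, the result is unreplicated and has cost at most $7K\mathcal W$.*

*Proof.* Call the list entries *slots*. A stage is *wide* if $k_i\ge3K$, and *narrow* otherwise. A *run* is a maximal sequence of narrow stages.

*Selecting GPUs.* Within each wide stage and each run, read the slots in order and divide them into *bundles* of $K$ consecutive slots, ignoring a final remainder. Any $j$ bundles contain at least $j$ different GPUs. By Hall's theorem, we can select one slot per bundle so that the selected GPUs are distinct. If there is no bundle, then $P=\sum_ik_it_i\le K\mathcal C$, and a single GPU suffices.

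A stage with a selected slot is an *anchor*. Every wide stage is an anchor. A narrow anchor keeps one selected GPU. A wide stage sets aside two selected GPUs as a left and a right *spare*, and keeps the other

$$k_i'=\lfloor k_i/K\rfloor-2\ge k_i/(4K).$$

Any $2K-1$ consecutive slots of a run contain a whole bundle. So the stages strictly between consecutive anchors hold fewer than $2K$ slots. The same holds before the first anchor and after the last.

*Choosing cuts.* In this proof, boundary $g$ means the boundary after $s_g$. Let $i<i'$ be consecutive anchors. If they are adjacent wide stages, keep the cut between them. Otherwise divide the boundaries $i,\dots,i'-1$ into at most three nonempty groups:

- $\{i\}$, if $s_i$ is wide;
- $\{i'-1\}$, if $s_{i'}$ is wide;
- the remaining boundaries, which have narrow stages on both sides.

Let $G$ be the group maximizing $\sum_{g\in G}\Delta(F_g,F_{g+1})$. Cut at the boundary $j\in G$ with the smallest $\bar d_j$. By (1) and (2),

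$$\bar d_j\,\Delta(F_i,F_{i'})\le3\sum_{g\in G}c_gk_gk_{g+1}. \tag{3}$$

Give stages $i+1,\dots,j$ to anchor $i$, and stages $j+1,\dots,i'-1$ to anchor $i'$. Stages before the first anchor or after the last go to that anchor. A narrow anchor merges everything it receives into its own stage. A wide anchor merges what it receives from each side, if anything, into a new stage on the spare of that side. The result is a valid plan, and every stage runs on GPUs from its anchor's list.

*Stages.* A wide stage slows down by a factor of at most $4K$, and its $a_i$ does not increase. Every other stage has one GPU and no AllReduce. Its time is $\sum k_gt_g$, summed over narrow stages holding fewer than $7K$ slots. This is at most $7K\mathcal C$, and also at most $3K\sum t_g$.

*Channels.* There are four cases.

▷ **Case 1:** between originally adjacent wide stages, at boundary $j$. The new time is at most $16K^2c_j$.

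▷ **Case 2:** between a wide stage $i$ and its spare, at boundary $g\in\{i-1,i\}$. The old stage across $g$ is narrow. By (1), the new time is at most $2\bar d_g\Delta(F_g,F_{g+1})/k_i'\le24K^2c_g$.

▷ **Case 3:** a chosen cut with $G=\{j\}$ next to a wide stage. That stage receives nothing from this side, so it is itself an end of the channel. Dividing (3) by its new number of replicas gives at most $36K^2c_j$.

▷ **Case 4:** a chosen cut in the group of boundaries between narrow stages. By (3), the new time is at most $9K\sum_{g\in G}c_gk_g\le27K^2\sum_{g\in G}c_g$. Since $\sum_{g\in G}k_g\le5K$, it is also at most $45K^2\mathcal C$.

Each old stage and channel is charged at most once. Thus $\Lambda$ grows by a factor of at most $36K^2$, and $\mathcal C$ by at most $45K^2$.

If all $k_i=1$, only Case 4 occurs and $|G|\le2K$. By (3), $\Lambda$ then grows by a factor of at most 3, and $\mathcal C$ by at most $7K$. ∎

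***3) Unreplicated pipelines on hierarchies.*** In this case a linear program of polynomial size replaces Lemma 3.

**Lemma 5.** *Let the network be hierarchical, $C\ge P/V$, and $K=4+(1+2\ln V)\ln(4eV)$. In expected polynomial time, we can either certify that no unreplicated plan has $\mathcal C\le C$, or find a map $f$ from layers to GPUs such that each GPU receives work at most $KC$ and $d_l\,\delta(f(l),f(l+1))\le C$ for all $l$.*

*Proof.* For a cluster $Q$ with parent $Q^+$, cut the chain at all boundaries with $d_l\rho(Q^+)\le C$, and call the pieces *$Q$-blocks*. The root has a single block. All children of $Q$ have the same blocks, which refine the $Q$-blocks. In an unreplicated plan with $\mathcal C\le C$, each $Q$-block lies entirely inside or entirely outside $Q$.

Such a plan therefore gives a 0/1 solution of the following program. There is a variable $x(I,Q)\ge0$ for each $Q$-block $I$, equal to 1 at the root, and

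$$\sum_{Q'\text{ child of }Q}x(J,Q')=x(I,Q)\quad\text{for each block }J\subseteq I\text{ of the children of }Q,$$

$$\sum_{v\text{-blocks }J\subseteq I}p(J)\,x(J,v)\le C\,x(I,Q)\quad\text{for each GPU }v\in Q.$$

Round a fractional solution from the root down. Once $I$ has been sent to $Q$, send each sub-block $J$ independently to a child $Q'$, with probability $x(J,Q')/x(I,Q)$. Layers $l$ and $l+1$ can part at $Q$ only if $d_l\rho(Q)\le C$, as required.

Call $(J,v)$ *rare* if $x(J,v)<V^{-2}$. The total work placed through rare pairs has expectation at most $P/V\le C$. It is at most $4C$ with probability at least $3/4$.

Fix $v$ and let $\lambda=1/(1+2\ln V)$. Condition on $I$ being sent to $Q\ni v$. Let $CY$ be the non-rare work from $I$ that reaches $v$, and let $\mu=\mathbb EY$. The load constraint gives $\mu\le1$. We claim that

$$\ln\mathbb Ee^{\lambda Y}\le\theta\mu,\qquad\text{where }\theta=\frac1{1-\ln x(I,Q)}\le1 .$$

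At $Q=v$ the variable $Y$ is constant, and either $Y=0$ or $\theta\ge\lambda$.

Otherwise, consider a sub-block that moves toward $v$ with probability $\pi>0$, and let $\theta',\mu'$ be its parameters there. For $z\in[0,1]$ we have $\ln(1-\pi+\pi e^z)\le\pi z(1+(1-\pi)z)$, by applying $e^y\le1+y+y^2$ to the centered Bernoulli variable. By induction, with $z=\theta'\mu'$, the sub-block contributes at most $\pi\mu'\theta'(1+(1-\pi)\theta')$. This is at most $\pi\mu'\theta$, because

$$0<1/\theta=1/\theta'+\ln\pi\le1/\theta'-(1-\pi).$$

Summing over the independent sub-blocks proves the claim.

At the root, $\mathbb Ee^{\lambda Y}\le e$, so $\Pr[Y>K-4]\le1/(4V)$. By a union bound the rounding succeeds with probability at least $1/2$, and we repeat it until it does. ∎

### C. Complete Planning Algorithms

> **Algorithm 1: Overbook and Repair**
>
> 1. For $T=MP/V,\ 2MP/V,\ 4MP/V,\dots$, apply Lemma 3. Stop at the first $T$ for which it does not certify $\mathcal W^*>T$.
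> 2. Sample until a $K$-overbooked plan of cost at most $20T$ appears.
> 3. Repair it by Lemma 4 and schedule it by Lemma 1.

**Theorem 1.** *On metric networks, the minimum per-iteration training time can be approximated:*

*(a) within $O(\kappa(V)^2)$, and within $O(\kappa(V))$ in the unreplicated variant, in expected time $(LV)^{O(\log^2V)}$;*

*(b) within $O(V^\varepsilon)$ in expected polynomial time, for every fixed $\varepsilon>0$.*

*Proof.* Algorithm 1 stops with $T\le2\mathcal W^*$ after $O(\log V)$ values of $T$. By Lemmas 1, 3 and 4, its ratio is $O(K^2)$, or $O(K)$ in the unreplicated variant.

For (a), take $B=1$, $q=\lceil\log_2V\rceil+2$ and $h=\lceil\log_q(2V+1)\rceil$. Then $K=O(\kappa(V))$. For (b), take $h=\lceil3/\varepsilon\rceil$ and $B=q=\lceil(2V+1)^{1/h}\rceil$. Then $K=O(V^{\varepsilon/3}\log V)$. ∎

If $\delta$ is only within a factor $\sigma$ of a metric, running the algorithm on its shortest-path closure loses one more factor of $\sigma$.

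**Theorem 2.** *On hierarchical networks, the unreplicated variant can be approximated within $O(\log^2V)$ in expected polynomial time.*

*Proof.* Let $\mathcal C^*\le P$ be the least bottleneck of an unreplicated plan. Then $\mathcal W^*\ge\max\{P,M\mathcal C^*\}$. Start from $C=\max\{P/V,\max_lp_l\}$ and double $C$ until Lemma 5 returns a map $f$. At that point $C\le2\mathcal C^*$.

Scan the layers, closing a *window* whenever its work reaches $KC$. Each window, and the final remainder, has work less than $(K+1)C$. If no window closes, use one GPU. Otherwise any $j$ windows meet at least $j$ GPUs under $f$. Hall's theorem then gives a layer $l_i$ in each window such that the GPUs $f(l_i)$ are distinct.

Cut at the boundary of least data size between $l_i$ and $l_{i+1}$, and run the stage containing $l_i$ on $f(l_i)$. In a hierarchy, $\delta(f(l_i),f(l_{i+1}))\le\delta(f(l),f(l+1))$ for some $l_i\le l<l_{i+1}$. So each channel takes time at most $C$. Each stage meets at most three windows, counting the remainder, so $\mathcal C\le3(K+1)C$. There are at most $P/(KC)$ channels, so $\Lambda\le2P$. Lemma 1 completes the proof. ∎

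## V. Matching Lower Bounds

The randomized ETH states that 3-SAT has no bounded-error algorithm with running time subexponential in the number of variables.

We use a theorem of Petrank [17]. For some constant $\eta\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs (*yes-instances*) from graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic (*no-instances*).

Fix such a graph, with $n$ edges and no isolated vertices, and a constant $\gamma\in(0,1/3)$. Assume that $n$ is large, and set

$$H=\lceil n^\gamma\rceil,\qquad\beta=\eta/72,\qquad K^*=\beta^2H^2\ln n/36<n.$$

### A. Nested Coloring

Extend each edge to an ordered triple by adding a private vertex. Add a *pinned* triple of three new vertices, to which every coloring must give colors 1, 2 and 3. A triple is *rainbow* if its three colors differ. In a yes-instance, some coloring makes all triples rainbow. In a no-instance, every coloring fails on at least an $\eta$ fraction of the edge triples.

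Let $X$ be a set of $n^6$ symbols. We define two trees of depth $H$, whose nodes are called *tasks* and *zones*.

- A non-leaf task $g$ has children $(g,x,i)$, for $x\in X$ and positions $i\in\{1,2,3\}$.
- A non-leaf zone $z$ has children $(z,a,x)$, for colors $a$ and $x\in X$.

For each non-leaf task $g$ and each $x$, independently draw a triple $\tau(g,x)$. It is the pinned triple with probability $1/2$, and otherwise a uniformly random edge triple. Its $i$-th vertex *owns* the child $(g,x,i)$.

A *solution* chooses a coloring $\chi_g$ for every non-leaf task, after seeing these draws. It places the root task in the root zone. If $g$ is in $z$, then a child $(g,x,i)$ with owner $u$ is placed in $(z,\chi_g(u),x)$.

**Lemma 6.** *For a yes-instance, some solution places exactly one task in every zone. For a no-instance, with probability $1-o(1)$, every solution places at least $K^*$ tasks in some leaf zone.*

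*Proof.* For a yes-instance, give every task a coloring that makes all triples rainbow.

For a no-instance, fix $K$ distinct non-leaf tasks, with $1\le K<n$, and a coloring for each. Call $x$ *crowded* if some color occurs at least

$$K+\beta\sqrt{K\min\{K,\ln n\}} \tag{4}$$

times in their $K$ triples $\tau(g,x)$. We show that each $x$ is crowded with probability $\Omega(n^{-3})$.

A non-rainbow triple misses a color. So for each task, some color is missing from its triple with probability at least $\eta/6$. One color $a$ serves for $K'\ge K/3$ of the tasks. For each of these, the number of occurrences of $a$ is 0 with probability at least $\eta/6$, and 1 with probability at least $1/2$. We can generate this number by using a fair 0/1 coin with probability $\eta/3$, and a residual distribution otherwise.

The number $k$ of coins used has mean $\eta K'/3$ and is at most $K'$. Hence $k\ge\eta K'/6\ge\eta K/18$ with probability at least $\eta/6$. Condition on such an outcome, fixing everything except the coin values. The total count of $a$ is now a constant plus a $\mathrm{Bin}(k,1/2)$ variable, with $k\ge1$.

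Put $s=\frac12\sqrt{k\min\{k,\ln n\}}$ and $j=\lceil k/2+s\rceil\le k$. By the entropy bound for binomial coefficients, each of the values $j$ and $k-j$ has probability

$$2^{-k}\binom kj\ge\frac{e^{-4(j-k/2)^2/k}}{k+1}\ge\frac{e^{-8}}{n^3}.$$

These values differ by at least $2s$. For one of them, the count of $a$ differs from $K$ by at least $s$. The three color counts sum to $3K$, so some count is then at least $K+s/2$, which is at least (4).

Different symbols $x$ are independent, so none is crowded with probability $e^{-\Omega(n^3)}$. There are at most $\sum_{K<n}((3n^6)^H3^{3n})^K=e^{O(n^2)}$ choices of tasks and colorings. With probability $1-o(1)$, every choice therefore has a crowded symbol.

Now take any solution, and let $K_t$ be the largest number of tasks in a zone of depth $t$. This sequence starts at 1 and is nondecreasing by averaging. While $K_t<K^*$, the next term is at least (4) with $K=K_t$. So $K_t$ reaches $\ln n$ within $O(\log\log n)\le H/2$ steps. After that, $\sqrt{K_t}$ grows by at least $\beta\sqrt{\ln n}/3$ per step until $K_t\ge K^*$. Hence $K_H\ge K^*$. ∎

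### B. Enforcing Placement through Bandwidth

Set $Z=n^2$, $M=2L$ and $\Gamma=ZV^2$. The numbers $L$ and $V$ in our constructions do not depend on $\Gamma$. Work and data are split equally between the two directions.

A cluster of *level* $j\ge1$ has $\rho=\Gamma^j$, and single GPUs have level 0. A *$j$-cell* is a maximal cluster of level at most $j$. A layer has *rank* $j$ if its parameter size is $M\Gamma^{-j}$. A boundary has *rank* $j$ if its data size is $\Gamma^{-j}$.

Call a plan *good* if $\mathcal W<ZM$. By (2), good plans obey three rules.

- **(R1)** A stage containing a layer of rank $j$ runs inside one $j$-cell. Otherwise $a_i\ge M\Gamma$.
- **(R2)** An interval runs inside one $j$-cell if its layers have rank at most $j$ and its inner boundaries have size at least $\Gamma^{-j}$. Otherwise, by (R1), some channel takes time at least $\Gamma/V^2=Z$.
- **(R3)** A stage with work $w$ has more than $w/Z$ GPUs.

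Given at most $2^m$ *labels*, assign to each a distinct $m$-element subset of $\{1,\dots,2m\}$, its *code*. Let $N=Z^{2m+1}$ and $\ell=2m+2$. For $1\le j\le 2m$ we define matching pieces of the network and the DNN.

- A *$j$-shelf* is a cluster of level $j+1$ with $N$ GPUs. They are divided into level-1 *servers* of $Z^j$ GPUs each.
- A *$j$-tooth* is a sequence of $N$ layers of unit work and rank 0. They are divided into *pieces* of $Z^j$ layers. Boundaries have rank 1 inside pieces, and rank $j+1$ between pieces.

The *lock* of a label is a level-$\ell$ cluster with one $j$-shelf for each $j$ in its code. The *key* of the label is the sequence of the corresponding teeth, joined by boundaries of rank $\ell$. A key fits its lock with one layer per GPU and all channel times at most 1.

**Lemma 7.** *Suppose that every $\ell$-cell is a lock or a single GPU. In a good plan, each key runs inside a lock with the same label.*

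*Proof.* By (R1) and (R3), key layers are unreplicated, and each GPU holds fewer than $Z$ of them. By (R2), the key lies in one $\ell$-cell, which must be a lock.

Again by (R2), each $j$-tooth lies in one shelf, say an $i$-shelf. If $i>j$, the whole tooth lies in one server, putting $N$ layers on at most $N/Z$ GPUs. If $i<j$, each piece lies in one server, putting $Z^j$ layers on at most $Z^{j-1}$ GPUs. Both are impossible, so $i=j$. The code of the key is thus contained in the code of the lock, and the two have equal size. ∎

### C. Hard Planning Instances

**Lemma 8.** *Nested coloring can be transformed, in time polynomial in $V$, into a hierarchical planning instance with $L\le V$ and $\log V=\Theta(H\log n)$. The two conclusions of Lemma 6 imply, respectively,*

$$\mathcal W^*\le M\qquad\text{and}\qquad\mathcal W^*\ge(K^*)^2M .$$

*For the unreplicated variant, the same holds with $K^*M/2$ as the second bound.*

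*Proof.* The labels are $(t,x)$ and $(t,a)$, for depths $1\le t\le H$, symbols $x$ and colors $a$. So $m=O(\log n)$. Put $R=ZmN$ and $\ell_t=\ell+3+2(H-t)$.

*Network.* A zone of depth $t$ becomes a cluster of level $\ell_t$ with the following children.

- If it is $(z,a,x)$, it has two locks, labeled $(t,x)$ and $(t,a)$.
- If $t<H$, it has three *color clusters* of level $\ell_t-1$. Each contains the child zones of one color.
- If $t=H$, it has a *small pool* of $R$ GPUs at level $\ell+1$, and a *large pool* of $ZR$ GPUs at level $\ell+2$. The children of a pool are single GPUs.

*DNN.* A task of depth $t$ becomes an interval consisting of the following parts, joined by boundaries of rank $\ell_t$.

- If it is $(g,x,i)$, it starts with the key $(t,x)$. If its owner is the pinned vertex of color $a$, the key $(t,a)$ follows.
- If $t<H$, there is one *group* for each vertex that owns some of its children. The group consists of those children's intervals, joined by boundaries of rank $\ell_t-1$.
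- If $t=H$, it ends with a two-layer *payload*. The first layer has work $R$ and rank $\ell+1$. The second has work $ZR$ and rank $\ell+2$. The boundary between them has size $ZR^2\Gamma^{-\ell_H}$.

The DNN is the interval of the root task. There are $(3n^6)^t$ tasks and as many zones at depth $t$, and $\log(ZR)=O(\log^2n)$. The size bounds follow, and all numbers have polylogarithmically many bits in $V$.

*Completeness.* Suppose that every zone gets one task. Put each key in its lock within that zone, and replicate the payload layers over the two whole pools. Then all $t_i,c_i\le1$ and all $a_i\le M$. Also $\Lambda\le2L=M$.

*Soundness.* Since $Z\ge(K^*)^2$, it suffices to consider good plans. By (R2), the interval of a depth-$t$ task $(g,x,i)$ lies in one $\ell_t$-cell. By Lemma 7, this cell contains a lock $(t,x)$, so it is a zone $(z,a,x)$. By nesting, $z$ is the zone of $g$.

By (R2), each group lies in one color cluster. For fixed $g$, the color $a$ therefore depends only on the owner of the child. The second keys force the correct colors on pinned owners. Thus the plan defines a solution of nested coloring, and some leaf zone holds at least $K^*$ tasks.

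By (R1) and (R3), the first payload layer of each such task uses more than $mN$ GPUs in an $(\ell+1)$-cell. A lock has only $mN$ GPUs, so the cell is the small pool. Likewise, the second layer uses more than $R$ GPUs in an $(\ell+2)$-cell, which must be the large pool. Keys separate different payloads, so all these layers belong to distinct stages.

Let $k_g$ and $k_g'$ be the replica counts of the two layers of task $g$. Then $\sum_gk_g\le R$ and $\sum_gk_g'\le ZR$. By Cauchy–Schwarz, $\sum_g\sqrt{k_gk_g'}\le\sqrt{ZR^2}$. Some payload channel therefore takes time

$$\frac{ZR^2}{k_gk_g'}\ge(K^*)^2. \tag{5}$$

For the unreplicated variant, delete all pools and payloads. The completeness plan is then unreplicated. In the soundness argument, a leaf zone with $2mN$ GPUs receives work at least $K^*mN$, so $\mathcal C\ge K^*/2$. ∎

These hierarchies are deep. Replication lets us flatten them, because a slow link can be made affordable only between two widely replicated stages.

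**Lemma 9.** *With replication, the gap of Lemma 8 can also be obtained on a four-tier network, with $L\le V$ and $\log V=O(H\log^2n)$.*

*Proof.* We first express nested coloring as a path problem. For a task $g$ and zone $z$ of equal depth, define a two-terminal acyclic digraph $G(g,z)$. At depth $H$ it is a three-arc path whose middle arc is *marked* $z$. At smaller depths it is built in three steps:

1. For each owner $u$ and each permitted color $a$ of $u$, put in series the graphs $G((g,x,i),(z,a,x))$ of the children owned by $u$.
2. For each $u$, put these alternatives in parallel.
3. Put the resulting graphs of all owners in series.

In the graph of the two roots, source–sink paths correspond to the placements made by solutions. The number of arcs marked $z$ on a path is the number of tasks in $z$. Number the vertices $0,\dots,n'$ topologically, so that each marked arc joins consecutive numbers. This is possible because marked arcs have private endpoints. We have $\log n'=O(H\log n)$.

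Assign new codes to the labels $1,\dots,n'$, with $m=\lceil\log_2n'\rceil$, and now let $\ell=2m+5$. A *$j$-pool* is a level-$j$ cluster of $Z^j$ single GPUs. A *$j$-layer* has work $Z^j$ and rank $j$. A *rack for $t$* is a level-$\ell$ cluster with a $j$-pool for each $j$ in the code of $t$.

*DNN.* There are segments $1,\dots,n'$, joined by boundaries of rank $\ell+2$. Segment $t$ has four parts, joined by boundaries of rank $\ell+1$:

- an *entry layer*, of unit work and rank $2m+3$;
- the $j$-layers for $j$ in the code of $t$, joined by boundaries of rank $\ell$;
- a payload, consisting of a $(2m+1)$-layer and a $(2m+2)$-layer with a boundary of size $Z^{4m+3}\Gamma^{-\ell-1}$ between them;
- an *exit layer*, of unit work and rank $2m+4$.

*Network.* Call the pools with $j=2m+1$ and $j=2m+2$ *payload pools*. Call those with $j=2m+3$ and $j=2m+4$ *entry* and *exit pools*. The root has $\rho=Z^{4m+7}\Gamma^{\ell+2}$ and two kinds of children.

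- Each unmarked arc $(i,i')$ has a level-$(\ell+2)$ cluster containing racks for $i+1,\dots,i'$. Each of these racks also contains both payload pools and two single GPUs. The first rack contains an entry pool, and the last an exit pool.
- Each mark $z$ has a level-$(\ell+1)$ cluster. Its children are a rack for $t$ for each arc $(t-1,t)$ marked $z$, the two payload pools, an entry pool and an exit pool.

There are four tiers, and $\log V=O(m\log Z)=O(H\log^2n)$. Rule (R3) still holds, as do (R1) and (R2) for $j\le\ell+1$.

*Completeness.* Take a path with no repeated mark. For each of its arcs $(i,i')$, place segments $i+1,\dots,i'$ in the corresponding child of the root, using the matching racks. Replicate every $j$-layer over a whole $j$-pool. Replicate the arc's first entry layer and last exit layer over the entry and exit pools. Put the other entry and exit layers on the single GPUs of their racks. A channel through the root takes time $Z^{4m+7}/(Z^{2m+4}Z^{2m+3})=1$. All other stage and channel times are at most 1, and all $a_i\le M$. So $\mathcal W\le M$.

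*Soundness.* In a good plan, (R1) and (R3) put each $j$-layer in a $j$-pool. By (R2), the code layers of segment $t$ share a rack, which must be a rack for $t$. The whole segment lies in the $(\ell+1)$-cell containing that rack. For an unmarked arc, this cell is the rack itself.

Suppose that consecutive segments lie under different children of the root. Let the exit and entry layers between them have $k$ and $k'$ replicas. By (R1), $k\le Z^{2m+4}$ and $k'\le Z^{2m+3}$. Their channel takes time $Z^{4m+7}/(kk')<Z$, so $k>Z^{2m+3}$ and $k'>Z^{2m+2}$. The two layers therefore occupy an exit pool and an entry pool.

Hence the plan enters the cluster of an unmarked arc only at its first rack, and leaves only at its last. A segment $t$ in the cluster of a mark corresponds to an arc $(t-1,t)$ with that mark. The plan thus traces a path from 0 to $n'$. Some mark occurs at least $K^*$ times on this path, so at least $K^*$ payloads share one pair of pools. The argument for (5) gives a channel of time at least $(K^*)^2$. ∎

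### D. The Approximation Threshold

**Theorem 3.** *Under the randomized ETH, no randomized quasi-polynomial-time algorithm approximates the minimum per-iteration training time within:*

*(a) $o(\kappa(V)^2)$ on hierarchical networks;*

*(b) $o(\kappa(V))$ for the unreplicated variant on hierarchical networks;*

*(c) $o(\log^4V/(\log\log V)^6)$ on four-tier hierarchical networks.*

*Proof.* By Petrank's theorem and the randomized ETH, there is a $\gamma_0>0$ such that gap 3-coloring has no bounded-error algorithm with running time $2^{O(n^{\gamma_0})}$.

Our instances have size polynomial in $V$, with $\log V=O(n^\gamma\log^2n)$. Given a quasi-polynomial-time planner, choose $\gamma$ so small that building an instance and running the planner take time $2^{O(n^{\gamma_0})}$.

In Lemma 8 we have $\log\log V=\Theta(\log n)$, so

$$K^*=\Theta(H^2\log n)=\Theta(\kappa(V)).$$

In Lemma 9 we have $(K^*)^2=\Omega(\log^4V/(\log\log V)^6)$. By Lemma 1, cost and optimal makespan differ by a factor of at most 5. A planner with any of the stated ratios would therefore separate yes-instances from no-instances with bounded error, for all large $n$. This is a contradiction. ∎

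## VI. Conclusion

On metric networks with idle GPUs allowed, synchronous pipeline planning has a guarantee that depends only on the number of GPUs. Under the randomized ETH, the best order of growth attainable in quasi-polynomial time is $\log^2V/\log\log V$ without replication, and its square with replication. The square has the same cause in both bounds: competition for GPUs shrinks both ends of a channel, and the capacity of the channel is proportional to the product of their sizes.

The results are worst-case, and we have not implemented the algorithms. We do not determine the best polynomial-time ratio. For unreplicated pipelines on hierarchies, Theorems 2 and 3 locate it within a factor of $\log\log V$.

## Appendix A. Proof of Lemma 2

Add a zero-cost loop at the sink, so that paths can be padded to exactly $q^h$ arcs. Build a tree of height $h$. Each internal node carries a pair of vertices, and the root carries the source and sink. Each leaf carries an arc. A *split* of a node carrying $(u,w)$ is a sequence of $q$ pairs $(u,u_1),(u_1,u_2),\dots,(u_{q-1},w)$. At depth $h-1$, a split is such a sequence of arcs.

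Each tree node $\nu$ has a variable $x_\nu\ge0$, equal to 1 at the root. Let $y_\nu$ be the sum of $x_{\nu'}\,\mathrm{cost}(\nu')$ over the leaves $\nu'$ in its subtree. We require $y_\nu\le x_\nu$ in every coordinate. The children and the remaining constraints depend on $B$.

▷ **Case $B=1$.** Each split $\sigma$ of $\nu$ has $q$ private children, all with the same value $x_{\nu,\sigma}$. We require $\sum_\sigma x_{\nu,\sigma}=x_\nu$. We also require the vectors $y$ of these $q$ children to sum to at most $x_{\nu,\sigma}$ in every coordinate.

▷ **Case $B=q$.** The node $\nu$ has one child for each position in $\{1,\dots,q\}$ and each pair (or arc). The children's values must form a $u$–$w$ flow of value $x_\nu$ in the corresponding $q$-step layered graph. A path decomposition of this flow defines the weights $x_{\nu,\sigma}$.

These programs have the stated sizes. A path with at most $q^h$ arcs and all coordinates at most 1 gives a 0/1 solution, so infeasibility is the required certificate.

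Given a feasible solution, start at the root. At each node reached, choose a split with probability $x_{\nu,\sigma}/x_\nu$, and recurse independently on its $q$ children. The leaves reached form a source–sink path, once the loops are dropped.

Fix a coordinate. Conditional on reaching $\nu$, the cost $Y_\nu$ collected in its subtree has mean $\mu_\nu=y_\nu/x_\nu\le1$. Let $S$ be the sum of $\mu$ over the chosen children. Then $0\le S\le B$ and $\mathbb ES=\mu_\nu$.

Put $\theta_j=1/(B(j+1))$. We claim that $\mathbb Ee^{\theta_hY_\nu}\le e^{\theta_j\mu_\nu}$ for every node at depth $j$. Equality holds at the leaves. At an internal node, induction gives

$$\mathbb Ee^{\theta_hY_\nu}\le\mathbb Ee^{\theta_{j+1}S}\le1+\theta_{j+1}(1+B\theta_{j+1})\mu_\nu\le e^{\theta_j\mu_\nu},$$

where the last step uses $(j+1)(j+3)\le(j+2)^2$. At the root the bound is at most $e$. By Markov's inequality, the coordinate exceeds $B(h+1)\ln(4eD)$ with probability at most $1/(4D)$. A union bound over the coordinates finishes the proof. ∎
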